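\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{assX}{Assumption X}
\newtheorem*{assY}{Assumption Y}
\newtheorem*{assK}{Assumption K}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Reflection Proof of Uniform Convergence for the Local Linear Estimator of the Conditional Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Xie (2021) on the local linear estimator of a conditional distribution function $F(y|x)$: with bandwidth $h$, the stochastic error is $O_p(\sqrt{|\log h|/(nh^d)})$, uniformly over all $y$ and over the whole support of the $d$ covariates. After symmetrization, we sort the sample along each coordinate in turn and apply L\'evy's reflection argument, which removes the supremum over that coordinate at the price of a factor of two. No entropy bound, chaining, or outside concentration inequality is used. Discontinuous kernels and the full range of bandwidths are covered. We also prove the accompanying bias expansion and asymptotic linear representation, the latter under weaker assumptions.

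\bigskip
\noindent\textbf{Keywords:} Conditional Distribution Function, Local Linear Regression, Reflection Principle, Uniform Convergence Rate.
\end{abstract}

\section{Introduction}

Consider an outcome $Y\in\R$ and covariates $X\in\R^d$. For each $y$, the function
\[
F(y|x)=\Prob(Y\le y\mid X=x)
\]
is the regression of $\one\{Y\le y\}$ on $X$, so it can be estimated by local linear regression (LLR). An estimate that feeds into a second stage usually has to be controlled at all $y$ and $x$ at once. General results on local polynomials, such as those of \citet{masry} and \citet{kong}, treat one regressand and hence one value of $y$.

\citet{xie} provides this control, up to the boundary of the support of $X$. The central result, Theorem 2 of that paper, states that the stochastic error of the LLR estimator with bandwidth $h$ is uniformly of order
\begin{equation}\label{eq:rho}
\rho_n=\sqrt{\frac{|\log h|}{nh^d}}
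\end{equation}
whenever $h\to0$ and $\rho_n\to0$. Our purpose is to prove this theorem from first principles. We also prove the other three theorems of that paper, and we keep the numbering of all four.

Rates that are uniform in both arguments go back at least to \citet{hjs}, who study kernel estimators of conditional functionals. \citet{em2000,em2005} obtain exact and uniform-in-bandwidth rates for the Nadaraya--Watson estimator of $F$, and \citet{ferrigno} obtain the exact rate for the LLR estimator on an interior interval when $d=1$. The last three papers use Talagrand's inequality and Vapnik--Chervonenkis (VC) classes. The proof in \citet{xie} avoids Talagrand's inequality but still rests on two substantial results: the covering number bounds of \citet{nolan}, and a moment inequality of \citet{gine}, which is proved by chaining. Recently, \citet{portier} has given an elementary deviation inequality for VC-subgraph classes and applied it to kernel density estimation. It takes a union bound over the subsets that the class cuts from the sample, and so produces $\log n$ in place of $|\log h|$. This yields \eqref{eq:rho} only if $\log n=O(|\log h|)$, which the theorem does not assume.

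Our proof has three steps. First, a product kernel of bounded variation is a signed mixture of indicators of orthants. Second, after symmetrization, the supremum over all orthants in $\R^{d+1}$ has a tail at most $2^{d+1}$ times that of a \emph{single} sum of independent variables. This takes one reflection per coordinate. Third, we apply a union bound over $O(h^{-d})$ cubes, which is the only source of the logarithm. The second step replaces both the covering numbers and the chaining, and its proof is one paragraph long.

The individual devices are classical. The passage from a kernel of bounded variation to the empirical distribution function is due to \citet{nadaraya}. Its combination with local bounds on the empirical process is due to \citet{stute82,stute84}; see also \citet{er} for such bounds. The reflection is the usual proof of L\'evy's inequality in a normed space \citep[Chapter 2]{lt}, and maximal inequalities of this kind with several indices appear in \citet{wichura} and \citet{pp}. On the real line, \citet{mz} use symmetrization and L\'evy's inequality to bound weighted empirical processes. Our contribution is to combine these devices into a short proof of the complete theorem, and to observe that the same inequality, with a weight inserted, also gives the linear representation.

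Section \ref{sec:model} sets out the estimator and the assumptions. Sections \ref{sec:bias}, \ref{sec:rate}, and \ref{sec:linear} state the results on the bias, the rate, and the linear representation. Appendix \ref{sec:proofs} proves them, and Appendix \ref{sec:prelim} supplies a fact from calculus. The proof of Theorem \ref{thm:rate} depends only on Lemmas \ref{lem:eig}--\ref{lem:kernel}.

\section{Model and Assumptions}\label{sec:model}

The observations $Z_i=(Y_i,X_i)$, $1\le i\le n$, are independent copies of $Z=(Y,X)$. We write $Pg=\E g(Z)$ and $P_ng=n^{-1}\sum_i g(Z_i)$. The covariates are smoothed with a kernel $w$ and a bandwidth $h=h_1>0$, and the outcome with a kernel $k$ and a bandwidth $h_2\ge0$. Both bandwidths are nonrandom and tend to zero. Put
\[
K_y=K_y(Y)=\int \one\{Y\le y-h_2v\}\,k(v)\,dv .
\]
If $h_2>0$, this is $K((y-Y)/h_2)$, where $K$ is the distribution function of $k$. If $h_2=0$, it is $\one\{Y\le y\}$. With $\bm r(u)=(1,u^\top)^\top$, the LLR coefficient $\hat{\bm\beta}(y,x)$ minimizes
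\begin{equation}\label{eq:ls}
P_n\Big[\big(K_y-\bm r(X-x)^\top\bm\beta\big)^2\,w(U_x)\Big],\qquad U_x=\frac{X-x}{h},
\end{equation}
over $\bm\beta\in\R^{d+1}$. Its first entry is the estimator $\hat F(y|x)$. The pseudo-true value $\bar{\bm\beta}(y,x)$ minimizes \eqref{eq:ls} with $P$ in place of $P_n$.

It helps to view the fit as an operator acting on the regressand. Let
\[
\bm q_x=h^{-d}\bm r(U_x)w(U_x),\qquad
\hat\Xi_x=P_n[\bm q_x\bm r(U_x)^\top],\qquad
\Xi_x=P[\bm q_x\bm r(U_x)^\top],
\]
and, for a bounded measurable function $g$ of $Z$, let
\[
\hat L_xg=\hat\Xi_x^{-1}P_n[\bm q_xg],\qquad L_xg=\Xi_x^{-1}P[\bm q_xg].
\]
Set $H=\operatorname{diag}(1,h,\dots,h)$ and $\tilde F_y(X)=\E[K_y\mid X]$. The normal equations read
\begin{equation}\label{eq:normal}
H\hat{\bm\beta}(y,x)=\hat L_xK_y,\qquad H\bar{\bm\beta}(y,x)=L_xK_y=L_x\tilde F_y .
\end{equation}

\begin{assX}[Covariates]
$X$ has a compact convex support $\X$ and a density $f_X$ that is continuous and positive on $\X$. For some $\lambda_0,\lambda_1\in(0,1]$, every set $B(x,\epsilon)\cap\X$ with $x\in\X$ and $0<\epsilon\le\lambda_0$ contains a ball of radius $\lambda_1\epsilon$. Here $B(x,\epsilon)$ is the open ball with center $x$ and radius $\epsilon$.
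\end{assX}

\begin{assY}[Smoothness]
On $\R\times\X$,
\begin{enumerate}[label=(\roman*),nosep]
\item $F$ is twice differentiable in $x$, and the Hessian $\nabla_x^2F$ is uniformly continuous;
\item $F$ is twice differentiable in $y$, and $\partial_y^2F$ is uniformly continuous.
\end{enumerate}
\end{assY}

\begin{assK}[Kernels]
We have $w(u)=\prod_{\ell=1}^dw_\ell(u_\ell)$, where each $w_\ell$ is a symmetric density of bounded variation that is positive on $(-1,1)$ and zero outside $[-1,1]$. The kernel $k$ is a compactly supported symmetric density.
\end{assK}

Each of these is implied by the assumption of the same name in \citet{xie}; the ball condition comes from \citet{fan}. That paper also sets the second moments $\mu_\ell=\int u^2w_\ell(u)\,du$ and $\kappa=\int v^2k(v)\,dv$ equal to one. A density on $[-1,1]$ has $\mu_\ell<1$, so we drop this normalization and display the moments where they occur.

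Throughout, $|\cdot|$ is the Euclidean norm and $\norm{\cdot}$ is the operator norm. The letter $C$ denotes a constant that may change from line to line but does not depend on $n$, $y$, $x$, or the bandwidths. When $\hat\Xi_x$ is singular, the estimator may be defined arbitrarily. If a supremum is not measurable, $O_p$ refers to outer probability.

\section{Uniform Bias Expansion}\label{sec:bias}

The target of $\hat{\bm\beta}$ is $\bm\beta^*(y,x)=(F(y|x),\nabla_xF(y|x)^\top)^\top$. The error is the sum of the bias $\bar{\bm\beta}-\bm\beta^*$ and the stochastic term $\hat{\bm\beta}-\bar{\bm\beta}$. We begin with the bias, for which the argument is the standard one. The shape of the support near $x$ enters through
\[
\mathcal U_x=\{u\in[-1,1]^d:x+hu\in\X\},\qquad
\Omega_x=\int_{\mathcal U_x}\bm r(u)\bm r(u)^\top w(u)\,du .
\]

\begin{lemma}\label{lem:eig}
Under Assumptions X and K, all eigenvalues of $\Omega_x$ and $\Xi_x$ lie between two positive constants, uniformly over $x\in\X$ and $0<h\le\lambda_0$.
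\end{lemma}

\begin{theorem}\label{thm:bias}
Suppose that Assumptions X, Y, and K hold, and put
\[
\Gamma_{y,x}(u)=\frac{h^2}{2}\,u^\top\nabla_x^2F(y|x)\,u+\frac{\kappa h_2^2}{2}\,\partial_y^2F(y|x).
\]
Uniformly over $(y,x)\in\R\times\X$,
\begin{equation}\label{eq:bias}
H\big(\bar{\bm\beta}(y,x)-\bm\beta^*(y,x)\big)
=\Omega_x^{-1}\int_{\mathcal U_x}\bm r(u)\Gamma_{y,x}(u)w(u)\,du+o(h^2+h_2^2)
=O(h^2+h_2^2).
\end{equation}
When $x+[-h,h]^d\subset\X$, the first entry of the leading term is
\[
\frac{h^2}{2}\sum_{\ell=1}^d\mu_\ell\,\partial_{x_\ell}^2F(y|x)+\frac{\kappa h_2^2}{2}\,\partial_y^2F(y|x).
\]
If $h_2=0$, the terms in $\partial_y^2F$ are absent and Assumption Y(ii) is not needed.
\end{theorem}

\section{Uniform Convergence Rate}\label{sec:rate}

The stochastic term is controlled by the next lemma. It says that, up to constants, a supremum over orthants obeys the same exponential bound as a single sum. Inequalities between vectors are read coordinatewise.

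\begin{lemma}\label{lem:max}
Let $Z,Z_1,\dots,Z_n$ be iid in $\R^m$ with any distribution, and let $a:\R^m\to[-1,1]$ be measurable. Put
\[
D(a)=\sup_{t\in\R^m}\big|(P_n-P)[a(Z)\one\{Z\le t\}]\big|.
\]
Then, for $0<\lambda\le1/2$,
\[
\E\,e^{\lambda nD(a)}\le 2^{m+1}\exp\big(4n\lambda^2Pa^2\big).
\]
\end{lemma}

Restricting the weight $a$ to a cube of side $3h$ makes $Pa^2$ of order at most $h^d$, and this leads to a bound for kernel averages. Let $\mathcal G$ be the set of all nonincreasing functions from $\R$ to $[0,1]$. It contains the constant $1$ and every $K_y$. Call $\mathcal A_n$ a \emph{small family} if it is a nonrandom set of measurable functions from $\R^d$ to $[-1,1]$ with $O(h^{-\gamma})$ elements, for some fixed $\gamma\ge0$. The convergence rate needs only $\mathcal A_n=\{1\}$. Larger families are used for the linear representation.

\begin{lemma}\label{lem:kernel}
Let $\varphi(u)=\prod_{\ell=1}^d\varphi_\ell(u_\ell)$, where each $\varphi_\ell$ has bounded variation and is zero outside $[-1,1]$. If Assumption X holds and $\rho_n\to0$, then for every small family $\mathcal A_n$,
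\[
\max_{a\in\mathcal A_n}\ \sup_{G\in\mathcal G,\,x\in\X}
\big|(P_n-P)[h^{-d}\varphi(U_x)\,a(X)\,G(Y)]\big|=O_p(\rho_n).
\]
\end{lemma}

The main theorem follows by one line of matrix algebra. It places no condition on the distribution of $Y$ given $X$.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions X and K hold and that $nh^d/|\log h|\to\infty$. Then
\[
\sup_{y\in\R,\,x\in\X}\big|H\big(\hat{\bm\beta}(y,x)-\bar{\bm\beta}(y,x)\big)\big|
=O_p\left(\sqrt{\frac{|\log h|}{nh^d}}\right).
\]
The bound remains valid when the supremum is also taken over all $h_2\ge0$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem \ref{thm:rate} and Assumption Y,
\[
\sup_{y\in\R,\,x\in\X}|\hat F(y|x)-F(y|x)|=O_p(h^2+h_2^2+\rho_n).
\]
\end{corollary}

The bandwidth condition is implicit in the corresponding corollary of \citet{xie}, which is also deduced from Theorem \ref{thm:rate}. Since we allow $h_2=0$, the unsmoothed estimator $\check F$, whose regressand is $\one\{Y\le y\}$, requires no separate treatment.

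\begin{theorem}\label{thm:unsmoothed}
Under the conditions of Theorem \ref{thm:rate} and Assumption Y(i),
\[
\sup_{y\in\R,\,x\in\X}|\check F(y|x)-F(y|x)|=O_p(h^2+\rho_n).
\]
\end{theorem}

\section{Uniform Asymptotic Linear Representation}\label{sec:linear}

To first order, the stochastic term is a linear function of the centered average
\[
\bm S(y,x)=P_n[\bm q_x(K_y-\tilde F_y)]
=\frac1{nh^d}\sum_{i=1}^n\bm r\Big(\frac{X_i-x}{h}\Big)\big(K_y(Y_i)-\tilde F_y(X_i)\big)\,w\Big(\frac{X_i-x}{h}\Big).
\]

\begin{theorem}\label{thm:linear}
Under the conditions of Theorem \ref{thm:rate} and Assumption Y(i),
\[
\sup_{y\in\R,\,x\in\X}\big|H\big(\hat{\bm\beta}(y,x)-\bar{\bm\beta}(y,x)\big)-\Xi_x^{-1}\bm S(y,x)\big|=O_p(\rho_n^2+h^4).
\]
In particular, the remainder is $O_p\big(|\log h|/(nh^d)\big)$ when $nh^{d+4}/|\log h|$ is bounded.
\end{theorem}

The last assertion is the conclusion of Theorem 4 of \citet{xie}, which assumes in addition Assumption Y(ii) and $h_2=O(h)$. These can be dropped because $\hat L_x-L_x$ annihilates affine functions of $X$, and on each small cube $\tilde F_y$ is affine up to $O(h^2)$, whatever the value of $h_2$.

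\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}\label{sec:proofs}

We record three properties of the linear operators $L_x$ and $\hat L_x$. They depend on $g$ only through its values for $X\in W_x\cap\X$, where $W_x=x+[-h,h]^d$ is the kernel window. Both send the affine function $\bm r(U_x)^\top\bm b$ to $\bm b$. Finally,
\begin{equation}\label{eq:bounded}
|L_xg|\le\sqrt{d+1}\,\norm{\Xi_x^{-1}}\,\norm{\Xi_x}\,\sup|g|,
\end{equation}
and likewise with hats. Indeed, $|\bm q_x|\le\sqrt{d+1}\,h^{-d}w(U_x)$, and $P[h^{-d}w(U_x)]$ is the top left entry of $\Xi_x$.

\begin{proof}[Proof of Lemma \ref{lem:eig}]
We use the compactness argument of \citet{fan}. By Assumption X with $\epsilon=h$, the set $\mathcal U_x$ contains a ball $B(c,\lambda_1)$ with $|c|\le1-\lambda_1$. So for every unit vector $\bm b$,
\[
\int_{B(c,\lambda_1)}(\bm b^\top\bm r(u))^2w(u)\,du\le\bm b^\top\Omega_x\bm b\le d+1 .
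\]
The left side is positive, since $w>0$ on the ball and a nonzero affine function vanishes only on a null set. It is continuous on the compact set of pairs $(\bm b,c)$, so it has a positive minimum. This proves the claim for $\Omega_x$. The claim for
\[
\Xi_x=\int_{\mathcal U_x}\bm r(u)\bm r(u)^\top w(u)f_X(x+hu)\,du
\]
follows because $f_X$ lies between two positive constants on $\X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
By Fubini's theorem,
\begin{equation}\label{eq:average}
\tilde F_y(x)=\int F(y-h_2v\,|\,x)\,k(v)\,dv .
\end{equation}
Apply Taylor's formula in $y$, where the linear term integrates to zero, and then in $x$. Since $k$ has compact support, $\X$ is convex, and the second derivatives are uniformly continuous,
\[
\tilde F_y(x+hu)=\bm r(u)^\top H\bm\beta^*(y,x)+\Gamma_{y,x}(u)+o(h^2+h_2^2)
\]
uniformly over $y\in\R$, $x\in\X$, and $u\in\mathcal U_x$. If $h_2=0$, the expansion in $y$ is skipped. Applying $L_x$ and using \eqref{eq:normal}, \eqref{eq:bounded}, and Lemma \ref{lem:eig}, we get
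\[
H(\bar{\bm\beta}-\bm\beta^*)=\int_{\mathcal U_x}f_X(x+hu)\,\Xi_x^{-1}\bm r(u)\Gamma_{y,x}(u)w(u)\,du+o(h^2+h_2^2).
\]
The uniform continuity of $f_X$ on $\X$ gives $\Xi_x=f_X(x)\Omega_x+o(1)$. By Lemma \ref{lem:eig}, $f_X(x+hu)\Xi_x^{-1}=\Omega_x^{-1}+o(1)$ uniformly. Lemma \ref{lem:deriv} gives $\Gamma_{y,x}(u)=O(h^2+h_2^2)$ uniformly, and \eqref{eq:bias} follows. If $W_x\subset\X$, then $\mathcal U_x=[-1,1]^d$. By symmetry, $\Omega_x=\operatorname{diag}(1,\mu_1,\dots,\mu_d)$, and the terms $u_\ell u_{\ell'}w(u)$ with $\ell\ne\ell'$ integrate to zero. This gives the interior formula.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of everything else.

\medskip\noindent\textbf{Step 1: Reflection.}
Fix $z_1,\dots,z_n\in\R^m$ and $c_1,\dots,c_n\in\R$, and put $V=(\varepsilon_1c_1,\dots,\varepsilon_nc_n)$. Define seminorms on $\R^n$ by $N_0(v)=|\sum_iv_i|$ and
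\[
N_j(v)=\max_{t\in\R^j}\Big|\sum_{i=1}^nv_i\,\one\{z_{i1}\le t_1,\dots,z_{ij}\le t_j\}\Big|,\qquad 1\le j\le m.
\]
We claim that
\begin{equation}\label{eq:reflect}
\Prob\big(N_j(V)>s\big)\le2\,\Prob\big(N_{j-1}(V)>s\big),\qquad s\ge0 .
\end{equation}
Relabel the indices so that $z_{1j}\le\dots\le z_{nj}$, and let $V^{(p)}=(V_1,\dots,V_p,0,\dots,0)$. The condition $z_{ij}\le t_j$ selects an initial segment of the indices, so $N_j(V)\le\max_pN_{j-1}(V^{(p)})$. Let $\mathcal E_p$ be the event that $p$ is the first index with $N_{j-1}(V^{(p)})>s$. Reversing the signs $\varepsilon_{p+1},\dots,\varepsilon_n$ preserves both $\mathcal E_p$ and the law of the signs, and it turns $V$ into a vector $V'$ with $V+V'=2V^{(p)}$. On $\mathcal E_p$, the triangle inequality forces $N_{j-1}(V)>s$ or $N_{j-1}(V')>s$. Hence
\[
\Prob(\mathcal E_p)\le2\,\Prob\big(\mathcal E_p\cap\{N_{j-1}(V)>s\}\big).
\]
Summing over the disjoint events $\mathcal E_p$ proves \eqref{eq:reflect}.

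Now use \eqref{eq:reflect} for $j=m,\dots,1$ and integrate the tails. Since $e^{|u|}\le e^u+e^{-u}$,
\begin{equation}\label{eq:cosh}
\E\,e^{2\lambda N_m(V)}\le2^m\,\E\,e^{2\lambda N_0(V)}\le2^{m+1}\prod_{i=1}^n\cosh(2\lambda c_i).
\end{equation}

\medskip\noindent\textbf{Step 2: Symmetrization.}
This step is standard \citep[Lemma 2.3.1]{vw}. Write $g_t(z)=a(z)\one\{z\le t\}$. By right continuity, the suprema over $t$ may be taken over rational $t$, so they are measurable. Let $(Z_i')$ be an independent copy of the sample, let $M=\sup_t|\sum_i\varepsilon_ig_t(Z_i)|$, and define $M'$ in the same way from $(Z_i')$. Then
\[
\E\,e^{\lambda nD(a)}
\le\E\exp\Big(\lambda\sup_t\Big|\sum_{i=1}^n\big(g_t(Z_i)-g_t(Z_i')\big)\Big|\Big)
\le\E\,e^{\lambda(M+M')}\le\E\,e^{2\lambda M}.
\]
The first inequality is Jensen's. The second holds because exchanging $Z_i$ with $Z_i'$ allows us to multiply the $i$th difference by $\varepsilon_i$ without changing the law. The third is the Cauchy--Schwarz inequality. Conditionally on the sample, apply \eqref{eq:cosh} with $z_i=Z_i$ and $c_i=a(Z_i)$. As $\cosh u\le1+u^2$ for $|u|\le1$,
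\[
\E\,e^{2\lambda M}\le2^{m+1}\big(P\cosh(2\lambda a)\big)^n\le2^{m+1}\exp\big(4n\lambda^2Pa^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Take $m=d+1$.

\medskip\noindent\textbf{Step 1: From kernels to orthants.}
For a finite signed measure $\nu$ on $\R^m$ and $G_1,\dots,G_m\in\mathcal G$,
\begin{equation}\label{eq:layer}
\Big|\int\prod_{j=1}^mG_j(z_j)\,d\nu(z)\Big|
=\Big|\int_{[0,1]^m}\nu\Big(\prod_{j=1}^m\{G_j>s_j\}\Big)\,ds\Big|
\le\sup_{t\in\R^m}|\nu\{z\le t\}|,
\end{equation}
because each nonempty set $\{G_j>s_j\}$ is an increasing union of intervals $(-\infty,t_j]$. By the Jordan decomposition, each $\varphi_\ell$ is a constant times a difference of two members of $\mathcal G$. The class $\mathcal G$ is preserved by shifts and positive rescalings of the argument. Thus $\varphi(U_x)G(Y)$ is a linear combination of $2^d$ products of the form in \eqref{eq:layer}, with coefficients that depend only on $\varphi$.

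Let $\mathcal Q$ be the set of cubes $hj+[0,3h]^d$, $j\in\mathbb Z^d$, that meet $\X$. There are $O(h^{-d})$ of them, and each window $W_x$, $x\in\X$, lies in some $Q\in\mathcal Q$. For this $Q$ we have $\varphi(U_x)=\varphi(U_x)\one_Q(X)$. Applying \eqref{eq:layer} with $d\nu=a\one_Q\,d(P_n-P)$, we find that the quantity in the lemma is at most
\[
Ch^{-d}\max_{a\in\mathcal A_n,\,Q\in\mathcal Q}D(a\one_Q).
\]

\medskip\noindent\textbf{Step 2: Union bound.}
We have $4P(a\one_Q)^2\le C_0h^d$, where $C_0=4\cdot3^d\sup_{\X}f_X$. For large $n$, $h<1$ and $\rho_n\le1/2$. Markov's inequality and Lemma \ref{lem:max} with $\lambda=\rho_n$ then give
\[
\Prob\big(D(a\one_Q)>sh^d\rho_n\big)\le2^{d+2}\exp\big(-(s-C_0)\,nh^d\rho_n^2\big)=2^{d+2}h^{s-C_0}.
\]
There are $O(h^{-\gamma-d})$ pairs $(a,Q)$. For any fixed $s>C_0+\gamma+d$, the sum of these probabilities tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
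Every entry of $\bm q_x$ and of $\bm q_x\bm r(U_x)^\top$ has the form $h^{-d}\varphi(U_x)$, where $\varphi$ is a monomial times $w$. Such a $\varphi$ satisfies the conditions of Lemma \ref{lem:kernel}. Taking $a=G=1$ gives
\begin{equation}\label{eq:Xi}
\sup_{x\in\X}\norm{\hat\Xi_x-\Xi_x}=O_p(\rho_n).
\end{equation}
By Lemma \ref{lem:eig}, with probability tending to one, $\norm{\hat\Xi_x}$ and $\norm{\hat\Xi_x^{-1}}$ are at most $C$ for all $x\in\X$. On this event, the operator $T_x=\hat L_x-L_x$ satisfies
\[
T_xg=\hat\Xi_x^{-1}\Big((P_n-P)[\bm q_xg]-(\hat\Xi_x-\Xi_x)L_xg\Big).
\]
For $g=a(X)G(Y)$, Lemma \ref{lem:kernel} bounds the first term in parentheses, and \eqref{eq:Xi} and \eqref{eq:bounded} bound the second. So for every small family $\mathcal A_n$,
\begin{equation}\label{eq:T}
\max_{a\in\mathcal A_n}\ \sup_{G\in\mathcal G,\,x\in\X}|T_x(aG)|=O_p(\rho_n).
\end{equation}
By \eqref{eq:normal}, $H(\hat{\bm\beta}-\bar{\bm\beta})=T_xK_y$, and $K_y\in\mathcal G$ for all $y\in\R$ and $h_2\ge0$. The theorem is therefore the case $\mathcal A_n=\{1\}$.
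\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate} and Theorem \ref{thm:unsmoothed}]
The estimation error is the first entry of $H(\hat{\bm\beta}-\bar{\bm\beta})+H(\bar{\bm\beta}-\bm\beta^*)$. Add the bounds of Theorems \ref{thm:bias} and \ref{thm:rate}, taking $h_2=0$ for $\check F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We work on the event used in the proof of Theorem \ref{thm:rate}. There, \eqref{eq:bounded} gives $|T_xg|\le C\sup|g|$. Let $\bm\Delta=H(\hat{\bm\beta}-\bar{\bm\beta})$. By \eqref{eq:normal}, $\hat\Xi_x\bm\Delta=\bm S+\hat\Xi_xT_x\tilde F_y$, so
\[
\bm\Delta-\Xi_x^{-1}\bm S=\Xi_x^{-1}(\Xi_x-\hat\Xi_x)\bm\Delta+\Xi_x^{-1}\hat\Xi_x\,T_x\tilde F_y .
\]
The first term on the right is uniformly $O_p(\rho_n^2)$, by \eqref{eq:Xi} and Theorem \ref{thm:rate}. Since $2h^2\rho_n\le\rho_n^2+h^4$, it remains to show that
\begin{equation}\label{eq:goal}
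\sup_{y\in\R,\,x\in\X}|T_x\tilde F_y|=O_p(h^2\rho_n+h^4).
\end{equation}
By \eqref{eq:average} and Lemma \ref{lem:deriv}, the gradient and Hessian of $\tilde F_y$ are bounded on $\X$, uniformly in $y$ and $h_2$.

\medskip\noindent\textbf{Step 1: Finitely many values of $y$.}
Choose $x_1,\dots,x_J\in\X$, with $J=O(h^{-4d})$, so that every point of $\X$ is within $h^4$ of one of them. Group the real numbers $y$ according to the integer part of $h^{-4}\sum_j\tilde F_y(x_j)$. Let $\mathcal Y_n$ contain one element of each nonempty group, so that it has at most $Jh^{-4}+1$ elements. Suppose that $y$ and $y'$ are in the same group. By monotonicity in $y$, the differences $\tilde F_y(x_j)-\tilde F_{y'}(x_j)$ are all nonnegative or all nonpositive. Their sum is at most $h^4$ in absolute value, and hence so is each of them. The gradient bound gives $\sup_{\X}|\tilde F_y-\tilde F_{y'}|\le Ch^4$, and therefore $|T_x\tilde F_y-T_x\tilde F_{y'}|\le Ch^4$. It thus suffices to prove \eqref{eq:goal} with $y$ restricted to $\mathcal Y_n$.

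\medskip\noindent\textbf{Step 2: Removing the affine part.}
Let $\mathcal Q$ be the set of cubes from the proof of Lemma \ref{lem:kernel}. For $y\in\mathcal Y_n$ and $Q\in\mathcal Q$, let $A_{y,Q}$ be the first-order Taylor polynomial of $\tilde F_y$ at some point of $Q\cap\X$. By the Hessian bound, there is a constant $C_1$ such that the functions
\[
a_{y,Q}=\frac{(\tilde F_y-A_{y,Q})\,\one_{Q\cap\X}}{C_1h^2}
\]
take values in $[-1,1]$. There are $O(h^{-5d-4})$ of them, so they form a small family. Given $x$, choose $Q\supset W_x$. Since $T_x$ annihilates affine functions and depends only on values in $W_x\cap\X$, we have $T_x\tilde F_y=C_1h^2\,T_xa_{y,Q}$. By \eqref{eq:T} with $G=1$, this is $O_p(h^2\rho_n)$ uniformly over $y\in\mathcal Y_n$ and $x\in\X$. This proves \eqref{eq:goal}.

The last assertion of the theorem holds because $h^4/\rho_n^2=nh^{d+4}/|\log h|$.
\end{proof}

\section{A Preliminary Result on the Derivatives of $F$}\label{sec:prelim}

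The support of $Y$ may be unbounded, so the boundedness of the derivatives of $F$ does not follow from compactness. It is nevertheless implied by our assumptions.

\begin{lemma}\label{lem:deriv}
Under Assumptions X and Y(i), $\nabla_xF$ and $\nabla_x^2F$ are bounded on $\R\times\X$. Under Assumption Y(ii), so is $\partial_y^2F$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
Fix $x_0\in\X$. For any fixed $\delta>0$, the segment from $x_0$ to $x\in\X$ lies in $\X$ and splits into a bounded number of pieces of length at most $\delta$. Uniform continuity therefore gives
\[
\norm{\nabla_x^2F(y|x)-\nabla_x^2F(y|x_0)}\le C\qquad\text{for all }y\in\R,\ x\in\X .
\]
Since $0\le F\le1$, the second-order Taylor polynomial of $F(y|\cdot)$ at $x_0$ is then bounded on $\X$, uniformly in $y$. As $\X$ contains a ball, the supremum of the absolute value over $\X$ is a norm on the finite-dimensional space of polynomials of degree at most two. The coefficients $\nabla_xF(y|x_0)$ and $\nabla_x^2F(y|x_0)$ are thus bounded in $y$. The display now bounds the Hessian everywhere, and integration along segments bounds the gradient. For $\partial_y^2F$, apply the same argument to the functions $v\mapsto F(y+v|x)$ on $[0,1]$, expanded at $v=0$.
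\end{proof}

\begin{thebibliography}{99}

\bibitem[Einmahl and Ruymgaart(1987)]{er}
Einmahl, J. H. J. and Ruymgaart, F. H. (1987). The almost sure behaviour of the oscillation modulus of the multivariate empirical process. \emph{Statistics \& Probability Letters}, 6:87--96.

\bibitem[Einmahl and Mason(2000)]{em2000}
Einmahl, U. and Mason, D. M. (2000). An empirical process approach to the uniform consistency of kernel-type function estimators. \emph{Journal of Theoretical Probability}, 13:1--37.

\bibitem[Einmahl and Mason(2005)]{em2005}
Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Annals of Statistics}, 33:1380--1403.

\bibitem[Fan and Guerre(2016)]{fan}
Fan, Y. and Guerre, E. (2016). Multivariate local polynomial estimators: Uniform boundary properties and asymptotic linear representation. In \emph{Essays in Honor of Aman Ullah}, Advances in Econometrics, volume 36. Emerald.

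\bibitem[Ferrigno et~al.(2014)]{ferrigno}
Ferrigno, S., Foliguet, B., Maumy-Bertrand, M., and Muller-Gueudin, A. (2014). Certainty bands for the conditional cumulative distribution function and applications. arXiv:1407.4909.

\bibitem[Gin\'e and Guillou(2001)]{gine}
Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 37:503--522.

\bibitem[H\"ardle et~al.(1988)]{hjs}
H\"ardle, W., Janssen, P., and Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. \emph{Annals of Statistics}, 16:1428--1449.

\bibitem[Kong et~al.(2010)]{kong}
Kong, E., Linton, O., and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. \emph{Econometric Theory}, 26:1529--1564.

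\bibitem[Ledoux and Talagrand(1991)]{lt}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Marcus and Zinn(1984)]{mz}
Marcus, M. B. and Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. \emph{Annals of Probability}, 12:335--360.

\bibitem[Masry(1996)]{masry}
Masry, E. (1996). Multivariate local polynomial regression for time series: Uniform strong consistency and rates. \emph{Journal of Time Series Analysis}, 17:571--599.

\bibitem[Nadaraya(1965)]{nadaraya}
Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory of Probability and Its Applications}, 10:186--190.

\bibitem[Nolan and Pollard(1987)]{nolan}
Nolan, D. and Pollard, D. (1987). U-processes: Rates of convergence. \emph{Annals of Statistics}, 15:780--799.

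\bibitem[Paranjape and Park(1973)]{pp}
Paranjape, S. R. and Park, C. (1973). Laws of iterated logarithm of multiparameter Wiener processes. \emph{Journal of Multivariate Analysis}, 3:132--136.

\bibitem[Portier(2026)]{portier}
Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

\bibitem[Stute(1982)]{stute82}
Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Annals of Probability}, 10:86--107.

\bibitem[Stute(1984)]{stute84}
Stute, W. (1984). The oscillation behavior of empirical processes: The multivariate case. \emph{Annals of Probability}, 12:361--379.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wichura(1969)]{wichura}
Wichura, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Annals of Mathematical Statistics}, 40:681--687.

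\bibitem[Xie(2021)]{xie}
Xie, H. (2021). Uniform convergence results for the local linear regression estimation of the conditional distribution. arXiv:2112.08546. Theorem numbers refer to the version of June 2023.

\end{thebibliography}

\end{document}
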